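# Arbitrarily Tight Wasserstein Robustness Certificates for Deep Neural Networks in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Le, Dao, Nguyen and Chu bound the Wasserstein worst-case loss of a ReLU network between two linear functions of the radius $\epsilon$. Their bounds maximize over all activation patterns, and are shown to meet only under an alignment condition. We close the gap, to any prescribed tolerance, for every ReLU network and every dataset. A deterministic algorithm returns lower and upper certificates that differ by $\delta V\epsilon$ at all radii simultaneously, where $V$ is an explicit weight norm of at most twice the path norm. It also returns an attack that is optimal to the same tolerance, for any Wasserstein order. For an $\ell_r$ cost with $1<r<\infty$, the running time is $2^{O(\delta^{-\max\{2,r\}})}$ times a fixed polynomial in the input size. For $r=1$ the first factor becomes $n^{O(\delta^{-2})}$ in dimension $n$. Both rates are optimal under Gap-ETH, and the case $r=\infty$ is NP-hard.

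## 1 Introduction

Wasserstein distributionally robust optimization (WDRO) judges a model by its largest expected loss near the empirical distribution (Mohajerin Esfahani & Kuhn, 2018; Gao & Kleywegt, 2023). For ReLU networks in general position, Le et al. (2025, Theorem 3.1) place the excess of this loss over the empirical loss between $\boldsymbol l\epsilon$ and $\boldsymbol L\epsilon$, and give a sufficient condition for $\boldsymbol l=\boldsymbol L$. Two difficulties remain. The true excess is concave and need not be linear, so no choice of slopes closes the gap in general. Moreover, both slopes are maxima over exponentially many activation patterns. We resolve both difficulties through the following contributions.

1. **Tight certificates for all networks.** For each fixed $\delta>0$ and finite $r$, we compute in polynomial time a function $c$ such that the excess lies between $c(\epsilon)$ and $c(\epsilon)+\delta V\epsilon$ for every $\epsilon>0$ (Theorem 3.1). General position and alignment are not needed, and the input domain may be bounded. Smooth activations are covered too (Theorem 3.3).

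2. **Attacks with a guarantee.** For any Wasserstein order, we construct an admissible distribution on at most $N+1$ points whose loss is within $\delta V\epsilon$ of the worst case. The main tool is a deterministic construction of one set of directions that serves all samples and radii (Lemma 4.1).

3. **Optimality.** We prove matching lower bounds on the dependence on $\delta$ for every finite $r$ (Theorem 3.4). We also show that $\boldsymbol L$ cannot be approximated in this sense (Proposition 3.5). At this precision, the worst-case loss is easier to compute than its Lipschitz certificate, unless P = NP.

## 2 Preliminaries

**Notations.** Fix $r\in[1,\infty]$, rational or infinite. Let $1/r+1/s=1$ and $q=\max\{2,r\}$, and let $B_r$ be the unit ball of $\ell_r$. The constant $C_r$ depends only on $r$ and may change between lines.

The domain $\mathcal X\subseteq\mathbb R^n$ is a product of nondegenerate closed intervals, such as $\mathbb R^n$ or $[0,1]^n$. The network $\theta:\mathbb R^n\to\mathbb R^K$ has $H$ hidden layers, weights $W_1,\dots,W_{H+1}$ and arbitrary biases. The loss $\ell(x,y)$ is the cross-entropy or the DLR loss. The latter is taken in the unnormalized form $\max_{k\ne y}\theta_k(x)-\theta_y(x)$ used in the proofs of Le et al.

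All numerical inputs are rational, and $S$ is their total bit length.

**Wasserstein Distributionally Robust Optimization.** Let $\mathbb P_N=\sum_{i=1}^N\mu_i\boldsymbol\delta_{(x_i,y_i)}$ with $\mu_i>0$. Let $\Omega_p$ be the $p$-Wasserstein ball of radius $\epsilon$ around $\mathbb P_N$ for the cost $\|x'-x\|_r+\infty\cdot\mathbf 1_{\{y'\neq y\}}$. Put $\mathcal X_i=\mathcal X-x_i$ and $F_i(u)=\ell(x_i+u,y_i)-\ell(x_i,y_i)$. Conditioning an optimal coupling on the sample gives

$$\mathcal E_p(\epsilon)\triangleq\sup_{\mathbb P\in\Omega_p}\mathbb E_{\mathbb P}[\ell]-\mathbb E_{\mathbb P_N}[\ell]=\sup\Big\{\sum_i\mu_i\mathbb EF_i(U_i):\ \sum_i\mu_i\mathbb E\|U_i\|_r^p\le\epsilon^p\Big\},\tag{1}$$

where $U_i$ is a random vector in $\mathcal X_i$. For $p=\infty$ the constraint is $\|U_i\|_r\le\epsilon$ almost surely.

**Lipschitz Certificate.** The upper slope $\boldsymbol L$ of Le et al. is $2^{1/s}$ times the $\ell_r\to\ell_s$ Lipschitz constant of $\theta$. We use this as its definition for all networks. Their lower slope $\boldsymbol l$ is the largest growth rate of a logit difference along a recession direction of an activation cell.

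For $r<2$ the factor should be $2^{1/r}$. For example, $\theta(x)=(-[x]_+,[x]_+)$ with $r=1$ has $\boldsymbol L=1$, but its DLR excess at the sample $(x,y)=(1,1)$ is $2\epsilon$. Our proofs do not use their theorem.

## 3 Tight and Tractable Certificates of WDRO for Neural Networks

One dimension already shows the limits of linear certificates.

*Remark.* Take $\mathcal X=\mathbb R$, $\theta(x)=(0,[x-1]_+-[x-1-\tau]_+)$ with $\tau>0$, the sample $(x,y)=(0,1)$ and the DLR loss. Then $\boldsymbol l=0$ and $\boldsymbol L\ge1$, whereas $\mathcal E_1(\epsilon)=\min\{\tau\epsilon/(1+\tau),\tau\}$. The upper bound is too large by a factor exceeding $1/\tau$ at every radius, and no linear function is exact.

### 3.1 Certificates for ReLU Neural Networks

We replace the activation patterns by a single matrix.

**Definition 3.1** (Envelope and scale). A matrix $A\in\mathbb R^{m\times n}$ with rows $a_j$ is an *envelope* if

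$$|\ell(x',y)-\ell(x,y)|\le\|A(x'-x)\|_2\quad\text{for all }x,x'\in\mathbb R^n\text{ and all labels }y.$$

Its *scale* is

$$|A|_r=\big\|(\|Ae_k\|_2)_{k\le n}\big\|_s\ \text{ if }r\le2,\qquad |A|_r=\Big(\sum_j\|a_j\|_s^2\Big)^{1/2}\ \text{ if }r\ge2.$$

Hölder's inequality gives $\|Au\|_2\le|A|_r\|u\|_r$. For $r\le2$, Minkowski's inequality bounds the first expression by the second.

Every network has explicit envelopes. Indeed, changing the logits by $v$ changes either loss by at most $\max_{k\ne y}|v_k-v_y|\le\sqrt2\|v\|_2$. This yields two choices.

- **Spectral envelope.** Take $A=\Lambda W_1$, where $\Lambda=\sqrt2\prod_{h\ge2}\|W_h\|_{2\to2}$.
- **Path envelope.** Let $w_j$ be the rows of $W_1$. With entrywise absolute values, set
$$P_j=\max_{k\ne k'}\big(|(e_{k'}-e_k)^\top W_{H+1}|\,|W_H|\cdots|W_2|\big)_j,\qquad P_\theta=\sum_jP_j\|w_j\|_s.$$
We call $P_\theta$ the *path norm*. A displacement $u$ changes the loss by at most $\sum_jP_j|\langle w_j,u\rangle|$. By Cauchy–Schwarz, the rows $a_j=(P_\theta P_j/\|w_j\|_s)^{1/2}w_j$, for $w_j\neq0$, form an envelope of scale at most $P_\theta$.

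Rounding the scalar factors upward gives, in polynomial time, a rational envelope $A$ and a rational $V$ with

$$|A|_r\le V\le2\min\{P_\theta,\ \Lambda|W_1|_r\}.\tag{2}$$

Define $T_r(\delta)=2^{C_r\delta^{-q}}$ for $1<r<\infty$, and $T_1(\delta)=(2n+1)^{C_1\delta^{-2}}$.

**Theorem 3.1** (WDRO for ReLU). *Let $r<\infty$. Given any ReLU network, any $\mathbb P_N$, an envelope $A$, a positive $V\ge|A|_r$ and $\delta\in(0,1)$, each of the following can be computed deterministically in time $T_r(\delta)\,\mathrm{poly}(S)$.*

*(i) A concave piecewise-linear function $c$ with $c(0)=0$ such that, for every $\epsilon>0$,*

$$\mathbb E_{\mathbb P_N}[\ell]+c(\epsilon)\ \le\ \sup_{\mathbb P\in\Omega_1}\mathbb E_{\mathbb P}[\ell]\ \le\ \mathbb E_{\mathbb P_N}[\ell]+c(\epsilon)+\delta V\epsilon.\tag{3}$$

*(ii) For a fixed $p\in[1,\infty]$, rational or infinite, and a given $\epsilon>0$, a distribution $\mathbb P_{\rm adv}\in\Omega_p$ on at most $N+1$ points such that*

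$$\sup_{\mathbb P\in\Omega_p}\mathbb E_{\mathbb P}[\ell]\le\mathbb E_{\mathbb P_{\rm adv}}[\ell]+\delta V\epsilon.$$

*Proof.* Lemma 4.1 reduces all directions to finitely many, and Lemma 4.2 does the same for distances. Each error is proportional to the distance moved, so the transport budget controls the total error. What remains is a linear program. The full argument is in Appendix A.1. $\square$

The degree of the polynomial does not depend on $\delta$ or on the depth. For $r=\infty$, the theorem holds with $T_2(\delta)$ if $V\ge\sqrt n\|A\|_F$. This scale is comparable to $|A|_\infty$ when the rows are dense, in the sense that $\sqrt n\|a_j\|_2=O(\|a_j\|_1)$.

The theorem also finds the best possible linear certificates.

**Corollary 3.2** (Optimal slopes). *Let $l^\star=\inf_{\epsilon>0}\mathcal E_1(\epsilon)/\epsilon$ and $L^\star=\sup_{\epsilon>0}\mathcal E_1(\epsilon)/\epsilon$. Any bound $l\epsilon\le\mathcal E_1(\epsilon)\le L\epsilon$ valid at all radii has $l\le l^\star\le L^\star\le L$. If $c_{\rm first}$ and $c_{\rm last}$ are the first and last slopes of $c$, then*

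$$0\le L^\star-c_{\rm first}\le\delta V,\qquad0\le l^\star-c_{\rm last}\le\delta V.$$

*Proof.* The first claim is immediate. For the second, divide the bounds on $\mathcal E_1$ in (3) by $\epsilon$. Concavity gives $\sup c(\epsilon)/\epsilon=c_{\rm first}$ and $\inf c(\epsilon)/\epsilon=c_{\rm last}$. $\square$

### 3.2 Certificates for Smooth Activation Neural Networks

For an activation with Lipschitz constant $\Lambda_0$, both envelopes above remain valid after multiplication by $\Lambda_0^H$.

**Theorem 3.3** (WDRO for smooth networks). *Theorem 3.1 holds for GELU, SiLU and softplus networks with the cross-entropy loss. Part (ii) also holds with the DLR loss.*

*Proof.* Appendix A.1 uses only an envelope, polynomial-time evaluation of the loss to a prescribed precision, and Lemma 4.2. All three are available for these networks. $\square$

### 3.3 Optimality of the Certificates

Gap-3SAT$_\gamma$ asks to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. It is NP-hard for some $\gamma>0$, even when each variable occurs a bounded number of times (Papadimitriou & Yannakakis, 1991; Arora et al., 1998).

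*Gap-ETH* is the hypothesis that, for some $\gamma,c_0>0$, this problem has no $O(2^{c_0d})$ algorithm on formulas with $d$ variables and $O(d)$ clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017).

**Theorem 3.4** (Lower bounds). *Fix $p$ and either loss. Consider estimating $\mathcal E_p(\epsilon)$ within $\delta P_\theta\epsilon$ for ReLU networks with one hidden layer, $K=2$, $N=1$ and $\mathcal X=\mathbb R^n$.*

*(a) If $1<r<\infty$, Gap-ETH excludes time $2^{o(\delta^{-q})}\mathrm{poly}(S)$.*

*(b) If $r=1$, Gap-ETH implies that there is $c_1>0$ such that time $O(S^{c_1\delta^{-2}})$ is impossible for every sufficiently small fixed $\delta$.*

*(c) If $r=\infty$, the problem is NP-hard for some fixed $\delta>0$.*

*(d) For every $r$, the problem with tolerance $\delta\boldsymbol L\epsilon$ is NP-hard for some fixed $\delta>0$.*

By (2), parts (a) and (b) match Theorem 3.1. Part (d) shows that $V$ cannot be replaced by $\boldsymbol L$ there, unless P = NP.

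**Proposition 3.5.** *For every $r$ there is $\delta>0$ such that estimating $\boldsymbol L$ within $\delta P_\theta$ is NP-hard, already with one hidden layer.*

In contrast, for finite $r$, Corollary 3.2 estimates the optimal slope $L^\star$ to this precision in polynomial time. Both hardness results are proved in Appendix A.3.

## 4 Certified Wasserstein Distributional Attack

The attack rests on two lemmas, proved in Appendix A.2. The first supplies directions that do not depend on the data.

**Lemma 4.1** (Directions). *Let $r<\infty$, $V\ge|A|_r$ and $\eta\in(0,1)$. In deterministic time $T_r(\eta)\,\mathrm{poly}(S)$ one can compute $\mathcal U\subset B_r$ with $|\mathcal U|\le T_r(\eta)$, such that each $u\in B_r$ has some $v\in\mathcal U$ with $\|A(u-v)\|_2\le\eta V$.*

The second concerns the rate function of Chu (2026),

$$\Delta_i(t)=\max\{F_i(u):u\in\mathcal X_i\cap tB_r\}.$$

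**Lemma 4.2** (Extreme distances). *For the networks of Theorems 3.1 and 3.3 and $\eta\in(0,1)$, one can compute in polynomial time positive rationals $t_-,t_+$ such that, for all $i$,*

$$|\Delta_i(t)/t-\Delta_i(t')/t'|\le\eta V\quad\text{whenever }t,t'\in(0,t_-]\text{ or }t,t'\ge t_+.$$

*For smooth networks with the DLR loss, only the claim about $t_+$ is made.*

---

**Algorithm 1** Certified Wasserstein distributional attack

1. Set $\eta=\delta/4$. Compute $\mathcal U$ from Lemma 4.1 with accuracy $\eta/4$.
2. Choose $0=t_0<t_1<\dots<t_J$ with $t_{j+1}=(1+\eta)t_j$ for $j\ge1$, and $t_J\ge t_+$. For (i), also require $t_1\le t_-$. For (ii), require $t_1\le\eta\epsilon$ and $t_J\ge\epsilon/(\eta\min_i\mu_i)$.
3. For all $i$, $j\ge1$ and $v\in\mathcal U$, minimize $\|A(u-t_jv)\|_2$ over $u\in\mathcal X_i\cap t_jB_r$, and evaluate $F_i(u)$ from below. Do both to accuracy $\eta Vt_j/4$. Let $f_{ij}$ be the largest value found and $u_{ij}$ its point. Set $u_{i0}=0$ and $f_{i0}=0$.
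4. Let $\mathcal W=\{w\ge0:\sum_{j=0}^Jw_{ij}=\mu_i\text{ for all }i\}$.
5. For (i), set $\lambda=\max_i[f_{iJ}/t_J-\eta V]_+$ and return
$$c(\epsilon)=\max\Big\{\sum w_{ij}f_{ij}+\lambda\Big(\epsilon-\sum w_{ij}t_j\Big):w\in\mathcal W,\ \sum w_{ij}t_j\le\epsilon\Big\}.\tag{4}$$
6. For (ii), find a basic optimal solution of
$$\max\Big\{\sum w_{ij}f_{ij}:w\in\mathcal W,\ \sum w_{ij}(t_j/\epsilon)^p\le1\Big\}.\tag{5}$$
If $p=\infty$, the last constraint is instead $w_{ij}=0$ for $t_j>\epsilon$. Return $\mathbb P_{\rm adv}=\sum w_{ij}\boldsymbol\delta_{(x_i+u_{ij},y_i)}$.

---

## 5 Related Work

**Robustness Certificates.** Strong duality reduces WDRO to penalized pointwise maximization (Blanchet & Murthy, 2019; Gao & Kleywegt, 2023), which is nonconvex for networks. Sinha et al. (2018) solve it for smooth losses and sufficiently large penalties. Bai et al. (2023) give first-order approximations for small radii. Chu (2026) bounds the excess by star-shaped and concave majorants of the functions $\Delta_i$, with a layerwise relaxation for computation. Xu et al. (2026) obtain statistical certificates for binary losses, given each sample's cost to failure. Our addition is an algorithm whose gap and running time are both controlled for every network and radius.

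**Distributional Attacks.** Worst cases on $N+1$ points go back to Gao & Kleywegt (2023). Sending a vanishing mass far away, which explains $\lambda$ in (4), is the lower-bound argument of Le et al. (2025). A later version of their paper optimizes weights over candidate points, as (5) does, and obtains lower bounds. Here the candidates also certify an upper bound.

**Covering Nets.** The existence of small nets of this kind belongs to classical entropy theory: Maurey's method (Pisier, 1981; Carl, 1985) and the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986). Our halving step is an algorithmic form of the duality argument of Tomczak-Jaegermann (1987). The closest algorithmic work is Brandão & Harrow (2015), who enumerate Maurey nets and solve convex feasibility problems to estimate operator norms. Their basic enumeration costs $m^{O(b)}$ for $b$ samples from $m$ terms. Lemma 4.1 reaches $2^{O(b)}\mathrm{poly}(m)$ in our setting through limited independence and pruning.

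**Hardness.** Encoding formulas in ReLU networks is standard (Katz et al., 2017), and Lipschitz constants are known to be hard to compute and approximate (Virmaux & Scaman, 2018; Jordan & Dimakis, 2020). Our reductions also control the path norm, which is what produces the sharp exponents. Goel et al. (2021) prove analogous Gap-ETH bounds for training. The sign polytopes used for $r=1$ are of the type studied by Giannopoulos & Hartzoulaki (2002).

## 6 Conclusions

For every finite $r$, the entire 1-Wasserstein worst-case loss curve of a ReLU network can be certified within $\delta V\epsilon$, with a dependence on $\delta$ that is optimal under Gap-ETH. The results are theoretical. The constants are large, $V$ can be much larger than $\boldsymbol L$, and we make no claim about performance on benchmarks.

## A Proofs

Every convex minimization below has a Lipschitz objective and is taken over a ball, or a ball intersected with a box containing $0$. Only additive accuracy is needed, so the ellipsoid method takes polynomial time (Grötschel et al., 1988). Clipping, shrinking and rounding toward $0$ give exactly feasible points of polynomial bit length.

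### A.1 Proof of Theorem 3.1

Each $F_i$ is $V$-Lipschitz in $\ell_r$, and $\mathcal X_i$ is convex and contains $0$. Shrinking a maximizer toward $0$ therefore gives

$$\Delta_i(0)=0,\qquad0\le\Delta_i(t')-\Delta_i(t)\le V(t'-t)\quad(t\le t').$$

**Accuracy of the Candidates.** Let $u^\star$ attain $\Delta_i(t_j)$. Choose $v\in\mathcal U$ with $\|A(u^\star-t_jv)\|_2\le\eta Vt_j/4$. The point $u$ computed for $v$ satisfies $\|A(u-t_jv)\|_2\le\eta Vt_j/2$, and hence $|F_i(u)-F_i(u^\star)|\le3\eta Vt_j/4$. Including the evaluation error,

$$\Delta_i(t_j)-\eta Vt_j\le f_{ij}\le F_i(u_{ij})\le\Delta_i(t_j).$$

Together with the Lipschitz bound and Lemma 4.2, this gives

$$\Delta_i(t)\le2\eta Vt+\begin{cases}(t/t_1)f_{i1}&\text{if }t<t_1\le t_-,\\ f_{ij}&\text{if }t_j\le t<t_{j+1},\ 1\le j<J,\\ (t/t_J)f_{iJ}&\text{if }t\ge t_J.\end{cases}\tag{6}$$

**Proof of Upper Bound in (i).** Take $(U_i)$ feasible in (1) with $p=1$, and put $R_i=\|U_i\|_r$. Build $w\in\mathcal W$ by assigning the mass of sample $i$ as follows.

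- If $R_i<t_1$, assign the fraction $R_i/t_1$ to index $1$ and the rest to index $0$.
- If $t_j\le R_i<t_{j+1}$ with $1\le j<J$, assign it to index $j$.
- If $R_i\ge t_J$, assign it to index $0$.

The unused budget $\epsilon-\sum w_{ij}t_j$ is at least $\sum_i\mu_i\mathbb E[R_i;R_i\ge t_J]$. Also $\lambda\ge0$ and $f_{iJ}/t_J\le\lambda+\eta V$. Hence (6) gives

$$\sum_i\mu_i\mathbb EF_i(U_i)\le\sum w_{ij}f_{ij}+\lambda\Big(\epsilon-\sum w_{ij}t_j\Big)+3\eta V\epsilon\le c(\epsilon)+\delta V\epsilon.$$

**Proof of Lower Bound in (i).** Let $w$ be feasible in (4), with unused budget $\beta$. Moving mass $w_{ij}$ by $u_{ij}$ gains at least $\sum w_{ij}f_{ij}$. This suffices if $\lambda=0$.

Otherwise, let $\iota$ attain the maximum defining $\lambda$. Lemma 4.2 gives $\Delta_\iota(t)\ge\lambda t$ for $t\ge t_J$. For large $t$, multiply all $w_{\iota j}$ by $1-\beta/(\mu_\iota t)$, and move the freed mass $\beta/t$ by a maximizer for $\Delta_\iota(t)$. The cost is at most $\epsilon$, and the gain is at least $\sum w_{ij}f_{ij}+\lambda\beta-O(1/t)$. Letting $t\to\infty$ proves $\mathcal E_1\ge c$.

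Program (4) is a fractional knapsack problem. To write down $c$, form the upper concave hull of the points $(\mu_it_j,\mu_if_{ij})$ for each $i$. Concatenate all segments of slope greater than $\lambda$ in decreasing order of slope, and append a ray of slope $\lambda$. This shows that $c$ is concave, has at most $NJ+1$ pieces, and vanishes at $0$.

**Proof of (ii).** A feasible point of (5) defines a member of $\Omega_p$ whose gain is at least its objective value. A basic solution has at most $N+1$ nonzero entries.

Now take $(U_i)$ feasible in (1), and again put $R_i=\|U_i\|_r$. Jensen's inequality gives $\sum_i\mu_i\mathbb ER_i\le\epsilon$. Define

$$\tilde w_{ij}=\mu_i\Pr(t_j\le R_i<t_{j+1})\quad(1\le j<J),\qquad\tilde w_{iJ}=\mu_i\,\mathbb E[R_i/t_J;R_i\ge t_J].$$

These weights satisfy the budget constraint of (5), because $(t/t_J)t_J^p\le t^p$ for $t\ge t_J$. For $p=\infty$ they do so because $R_i\le\epsilon<t_J$. Moreover,

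$$\sum_{j\ge1}\tilde w_{ij}\le\mu_i+\epsilon/t_J\le(1+\eta)\mu_i.$$

Thus $w=\tilde w/(1+\eta)$, with the remaining mass at index $0$, is feasible. It stays feasible if irrational coefficients $(t_j/\epsilon)^p$ are rounded up by a factor of at most $1+\eta$.

For $t<t_1$ we have $\Delta_i(t)\le\eta V\epsilon$. Also $\sum\tilde w_{ij}f_{ij}\le V\sum\tilde w_{ij}t_j\le V\epsilon$. The last two cases of (6) now give

$$\sum_i\mu_i\mathbb EF_i(U_i)\le\sum\tilde w_{ij}f_{ij}+3\eta V\epsilon\le\sum w_{ij}f_{ij}+4\eta V\epsilon.$$

This proves (ii).

**Running Time.** We can take $J=O(1+\eta^{-1}\log(t_J/t_1))=\mathrm{poly}(S)/\eta$. Step 3 solves $NJ|\mathcal U|$ convex programs, and powers of $1/\eta$ are absorbed in $T_r(\delta)$.

The argument never uses $\mathcal U\subset B_r$. For $r=\infty$ and $V\ge\sqrt n\|A\|_F$, we may therefore take a net of $\lceil\sqrt n\rceil B_2\supseteq B_\infty$ from the case $r=2$ of Lemma 4.1. This proves the variant stated after the theorem. $\square$

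### A.2 Technical Proofs

**Proof of Lemma 4.1.** Rescale so that $V=1$.

If $r=1$, every column of $A$ has Euclidean norm at most $1$. Each $u\in B_1$ is the mean of a random element of $\{0,\pm e_1,\dots,\pm e_n\}$. The average $v$ of $b=\lceil\eta^{-2}\rceil$ independent copies satisfies $\mathbb E\|A(u-v)\|_2^2\le1/b$. Let $\mathcal U$ consist of all such averages, of which there are at most $(2n+1)^b$.

Now let $1<r<\infty$. We first cover the ellipsoid $E=A^\top B_2$ in $\ell_s$.

*Step 1: a small sample space.* Given $b\ge1$, define random vectors $\xi_1,\dots,\xi_b\in\mathbb R^m$ with $\mathbb E\xi_t\xi_t^\top=I$ as follows.

- If $r\le2$, let $\kappa$ be the least even integer with $\kappa\ge s$. Let the $bm$ entries be $2\kappa$-wise independent uniform signs.
- If $r>2$, take a power of two $m'\in[3m,6m]$ and positive integers $m_j\ge m\|a_j\|_s^2$ with sum $m'$. These are obtained by rounding up by at most $2$ and then increasing $m_1$. Put $\pi_j=m_j/m'$. Let $j_1,\dots,j_b$ be pairwise independent with law $\pi$, and set $\xi_t=e_{j_t}/\sqrt{\pi_{j_t}}$. Then $\|A^\top\xi_t\|_s\le\sqrt6<3$.

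In both cases, evaluating a random polynomial of bounded degree over a field of characteristic two realizes these variables with $(2bm)^{O_r(1)}$ equally likely seeds.

We claim that for each $\sigma\in B_2$, at least half of the seeds admit $\nu\in\mathbb Z^b$ with

$$\|\nu\|_1\le4b,\qquad\Big\|\frac1b\sum_t\nu_tA^\top\xi_t-A^\top\sigma\Big\|_s\le C_rb^{-1/q}.\tag{7}$$

Given the seed, round each $\langle\xi_t,\sigma\rangle$ independently and without bias to a neighboring integer $\nu_t$. Write $\omega_t=\nu_t-\langle\xi_t,\sigma\rangle$. Then $|\omega_t|\le1$ and $\mathbb E|\nu_t|=\mathbb E|\langle\xi_t,\sigma\rangle|\le1$. The error vector in (7) is $Z+Z'$, where

$$Z=\frac1b\sum_t\big(\langle\xi_t,\sigma\rangle A^\top\xi_t-A^\top\sigma\big),\qquad Z'=\frac1b\sum_t\omega_tA^\top\xi_t.$$

It suffices to bound $\mathbb E\|Z\|_s^s$ and $\mathbb E\|Z'\|_s^s$ by $C_rb^{-s/q}$. Markov's inequality then makes each condition in (7) fail with probability at most $1/4$.

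Suppose $r\le2$. For independent centered variables and $h\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\Big\|\sum_tY_t\Big\|_{L^h}\le C(h)\Big(\sum_t\|Y_t\|_{L^h}^2\Big)^{1/2}.\tag{8}$$

The power $Z_k^\kappa$ has degree at most $2\kappa$ in the signs, so its mean is the same as under full independence. By (8), $\|\langle\xi_t,v\rangle\|_{L^{2\kappa}}\le C_r\|v\|_2$. By Cauchy–Schwarz, $\langle\xi_t,\sigma\rangle\langle\xi_t,Ae_k\rangle$ has $L^\kappa$ norm at most $C_r\|Ae_k\|_2$. Applying (8) again gives

$$\|Z_k\|_{L^\kappa}\le C_rb^{-1/2}\|Ae_k\|_2.$$

The same bound holds for $Z'_k$: apply (8) to the $\omega_t$ conditionally on the seed, and then Minkowski's inequality in $L^{\kappa/2}$. Since $s\le\kappa$ and $\sum_k\|Ae_k\|_2^s\le1$, summing $s$-th powers proves the claim.

Suppose $r>2$, so that $1<s<2$. The linear map $g\mapsto\sum_t(g(j_t)-\mathbb E_\pi g)$ has norm at most $2b$ between $L^1$ spaces. By pairwise independence, it has norm at most $\sqrt b$ between $L^2$ spaces. Riesz–Thorin interpolation bounds its norm between $L^s$ spaces by $2b^{1/s}$. Applying this to each coordinate gives

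$$\mathbb E\|Z\|_s^s\le2^sb^{1-s}\,\mathbb E\big[|\langle\xi_1,\sigma\rangle|^s\|A^\top\xi_1\|_s^s\big]\le6^sb^{1-s}.$$

Conditionally on the seed, scalars $z_t$ satisfy $\mathbb E|\sum_t\omega_tz_t|^s\le(\sum_tz_t^2)^{s/2}\le\sum_t|z_t|^s$. Hence $\mathbb E\|Z'\|_s^s\le3^sb^{1-s}$. As $1-s=-s/r$, the claim follows.

*Step 2: pruning.* Given $\zeta\in(0,1)$, choose $b=O_r(\zeta^{-q})$ so that the error in (7) is at most $\zeta/2$. For each seed, list the vectors $b^{-1}\sum_t\nu_tA^\top\xi_t$ with $\|\nu\|_1\le4b$, rounded to within $\zeta/2$ in $\ell_s$. Each list has at most $2^b\binom{5b}b\le64^b$ entries. Every point of $E$ is within $\zeta$ of at least half of the lists.

By approximating distances to $E$, keep all listed vectors within $\zeta$ of $E$, and none farther than $2\zeta$. Greedily select a subset $G$ with pairwise distances greater than $6\zeta$, such that every kept vector is within $7\zeta$ of $G$. Then $G$ covers $E$ with radius $8\zeta$.

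Every $g\in G$ is within $3\zeta$ of at least half of the lists. By averaging, one list comes within $3\zeta$ of at least half of $G$. By separation, no entry of that list serves two points of $G$. Therefore

$$|G|\le2\cdot64^b\le2^{C_r\zeta^{-q}}.$$

The number of seeds affects the running time, but not this bound.

*Step 3: halving.* Let $\Gamma=A^\top A$. Call $\mathcal U_\rho\subset B_r$ a $\rho$-net if it covers $B_r$ with radius $\rho$ in the seminorm $\|A\cdot\|_2$. The set $\{0\}$ is a $1$-net.

Given $\mathcal U_\rho$, use Step 2 to cover $E$ by a set $G$ with radius $\rho/24$. For each $(v,g)\in\mathcal U_\rho\times G$, compute $v'\in B_r$ minimizing $\|\Gamma(v'-v)-\rho g\|_s$ to accuracy $\rho^2/24$.

These points form a $\rho/2$-net. Given $u\in B_r$, choose $v$ with $\|A(u-v)\|_2\le\rho$. Then $\Gamma(u-v)\in\rho E$, so some $g$ satisfies $\|\Gamma(u-v)-\rho g\|_s\le\rho^2/24$. The corresponding $v'$ has objective value at most $\rho^2/12$. Thus $\|\Gamma(u-v')\|_s\le\rho^2/8$, and

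$$\|A(u-v')\|_2^2=\langle\Gamma(u-v'),u-v'\rangle\le\frac{\rho^2}8\|u-v'\|_r\le\frac{\rho^2}4.$$

Iterate until the radius is at most $\eta$. The logarithm of the final size is at most the sum of $C_r\rho^{-q}$ over dyadic $\rho\in(\eta,1]$, which is $O_r(\eta^{-q})$. The time bound follows. $\square$

**Proof of Lemma 4.2.** Say that a map $g$ has *constants $(\Lambda,B)$ at $z$*, with $\Lambda\ge1$, if it is $\Lambda$-Lipschitz in the sup norms and there are positively homogeneous maps $g^0,g^\infty$ such that, for all $u$,

$$\|g(z+u)-g(z)-g^0(u)\|_\infty\le B\|u\|_\infty^2,\qquad\|g(z+u)-g(z)-g^\infty(u)\|_\infty\le B.\tag{9}$$

Rescaling $u$ shows that $\|g^0(u)\|_\infty\le\Lambda\|u\|_\infty$. Suppose $h$ has constants $(\Lambda',B')$ at $g(z)$. By the triangle inequality, $h\circ g$ has constants $(\Lambda'\Lambda,\ \Lambda'B+B'\Lambda^2)$ at $z$, with maps $h^0\circ g^0$ and $h^\infty\circ g^\infty$.

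The building blocks have the following constants.

- An affine map with matrix $W$ has constants $(\max\{1,\|W\|_{\infty\to\infty}\},0)$.
- ReLU has constants $(1,0)$ at $0$, and $(1,|z|+1/|z|)$ at $z\ne0$. In the latter case $g^0$ is its derivative at $z$ and $g^\infty$ is ReLU.
- GELU, SiLU and softplus have constants $(2,|z|+2)$, since each satisfies $|g'|\le2$, $|g''|\le1$ and $|g-\mathrm{ReLU}|\le1$.
- The cross-entropy has constants $(2,\ 2\|z\|_\infty+\log K+1)$, with $g^\infty(u)=\max_ku_k-u_y$. Its Hessian form is a variance of the entries of $u$, so it is at most $\|u\|_\infty^2$.
- The DLR loss is itself a ReLU network of polynomial size, since $\max\{a,b\}=a+[b-a]_+$.

In a ReLU network, all pre-activations at a sample are rationals of polynomial bit length. For smooth blocks, only upper bounds on the pre-activations are needed. Composing layer by layer thus gives $B\ge1$ of polynomial bit length such that every $F_i$ satisfies (9) at $0$. The second inequality of (9) composes on its own and needs no reciprocal $1/|z|$. It is therefore also available for smooth networks with the DLR loss.

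Let $[a_-,a_+]\subset(0,\infty)$ contain every nonzero distance from a sample coordinate to a finite endpoint of its interval.

For $t\le a_-$, the set $\mathcal X_i$ agrees with its tangent cone at $0$ inside $tB_r$. By (9), $\Delta_i(t)/t$ is then within $Bt$ of a constant. Take $t_-=\min\{a_-,\eta V/(2B)\}$.

For $u\in\mathcal X_i$, set to zero every coordinate that points toward a finite endpoint. The result lies in the recession cone of $\mathcal X_i$, which is a subset of $\mathcal X_i$. It has no larger norm than $u$ and is within $na_+$ of $u$. Hence $\Delta_i(t)/t$ is within $(B+Vna_+)/t$ of the supremum of $F_i^\infty$ on that cone intersected with $B_r$. Take $t_+=2(B+Vna_+)/(\eta V)$. $\square$

### A.3 Proofs of Theorem 3.4 and Proposition 3.5

Take an instance of Gap-3SAT$_\gamma$, with $\gamma\in(0,1)$ rational, $d$ variables and $M$ clauses of three literals each. For $z\in\mathbb R^d$ and a literal $a$, let $z_a$ be the coordinate of its variable, negated if $a$ is negative. The value $+1$ represents truth.

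**Proof of Theorem 3.4.** Define

$$\Phi(z)=\frac1M\sum_C\Big(\Big[-1-\sum_{a\in C}z_a\Big]_++\sum_{a\in C}\big||z_a|-1\big|\Big).$$

A satisfying assignment has $\Phi=0$. For any $z$, let $\sigma\in\{\pm1\}^d$ be its sign vector, with ties broken arbitrarily. Since $|z_a-\sigma_a|=||z_a|-1|$, the term of $C$ is at least $[-1-\sum_{a\in C}\sigma_a]_+$. This equals $2$ if $\sigma$ violates $C$. So $\Phi\ge2\gamma$ everywhere on a no-instance.

Suppose $Q\in\mathbb Z^{d\times n}$ has rows of $\ell_s$ norm at most $\beta$, and $Q(\epsilon B_r)\supseteq\{\pm1\}^d$. Take $\theta(x)=(0,\gamma-\Phi(Qx))$ and the sample $x=0$ with label $1$. Because $||t|-1|=|t-1|+|t+1|-|t|-1$, this network has one hidden layer and $P_\theta\le21\beta$.

The loss is $\varphi(\theta_2(x))$, where $\varphi(t)=t$ or $\varphi(t)=\log(1+e^t)$. On a yes-instance, moving the sample to a preimage of a satisfying assignment gives loss $\varphi(\gamma)$. On a no-instance the loss is at most $\varphi(-\gamma)\le\varphi(\gamma)-\gamma$ everywhere. The empirical loss is known, so an estimate of $\mathcal E_p(\epsilon)$ within $\gamma/3$ decides the instance. It suffices that

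$$\delta\beta\epsilon\le\gamma/63.\tag{10}$$

*Case $2\le r\le\infty$.* Take $Q=I$, $\beta=1$ and $\epsilon=\lceil d^{1/r}\rceil$. Then (10) holds with $\delta=\Theta(d^{-1/r})$. For finite $r$, the algorithm excluded in (a) would run in time $2^{o(d)}$. For $r=\infty$, $\delta$ is constant, which proves (c).

*Case $1<r<2$.* Pad $d$ to a power of two, and let $Q$ be a Hadamard matrix, so that $\beta=d^{1/s}$. For a sign vector $\sigma$, the point $x=Q^\top\sigma/d$ has $Qx=\sigma$ and $\|x\|_2=1$. So $\epsilon=\lceil d^{1/r-1/2}\rceil$ suffices, and $\beta\epsilon\le2\sqrt d$. Taking $\delta=\Theta(d^{-1/2})$ completes (a).

*Case $r=1$.* Put $\alpha=252\delta/\gamma$, with $\delta$ small enough that $\alpha<1$. We claim that for some $b=b(\alpha)$ there is $\mathcal C\subset\{\pm1\}^b$ with

$$|\mathcal C|\le e^{2\alpha^2b},\qquad\operatorname{conv}\mathcal C\supseteq[-\alpha/4,\alpha/4]^b.\tag{11}$$

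Fix $v$ with $\|v\|_1=1$. Let $\xi$ have independent signs with means $\alpha\operatorname{sign}(v_k)$. Then $\langle\xi,v\rangle$ has mean $\alpha$ and is at most $1$, so it is at least $\alpha/2$ with probability at least $\alpha/2$. The density of this law relative to uniform signs has second moment at most $(1+\alpha^2)^b$. By Cauchy–Schwarz, the same event has uniform probability at least $\alpha^2e^{-\alpha^2b}/4$.

The $\ell_1$ unit sphere has an $\alpha/4$-net of size at most $(1+8/\alpha)^b$. Draw $\lceil4\alpha^{-2}e^{\alpha^2b}(1+b\log(1+8/\alpha))\rceil$ uniform sign vectors. By a union bound, with positive probability every net point has inner product at least $\alpha/2$ with one of them. For such a set $\mathcal C$, we have $\max_{\xi\in\mathcal C}\langle\xi,v\rangle\ge\alpha\|v\|_1/4$ for all $v$. This gives the inclusion in (11), and the size bound holds for large $b$.

Since $\delta$ is fixed, $\mathcal C$ is a fixed finite set. Pad $d$ to a multiple of $b$, and let the columns of $Q$ be all elements of $\mathcal C^{d/b}$. Their convex hull contains $[-\alpha/4,\alpha/4]^d$. Hence $\beta=1$ and $\epsilon=4/\alpha$ are admissible and satisfy (10). The instance has size $S\le e^{2\alpha^2d}\mathrm{poly}(d)$, and so

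$$S^{c_1\delta^{-2}}\le\exp\big(2c_1(252/\gamma)^2d\big)\,\mathrm{poly}(d).$$

For small enough $c_1$ and $\delta$, constructing and solving the instance contradicts Gap-ETH. This proves (b).

*Part (d).* Use a formula in which each variable occurs between $1$ and $D$ times, with $D$ constant. Take $Q=I$ and $\epsilon=\lceil d^{1/r}\rceil$. As $M\ge d/3$, each partial derivative of $\Phi$ has absolute value at most $6D/d$. Therefore $\boldsymbol L\le12Dd^{-1/r}$ and $\boldsymbol L\epsilon\le24D$. The constant $\delta=\gamma/(72D)$ decides the instance. $\square$

**Proof of Proposition 3.5.** Let $\psi(t)=[t+1/8]_+-[t-1/8]_+$ and

$$g(t,z)=\psi(t)+\frac1M\sum_C\Big(\Big[t+2+\sum_{a\in C}z_a\Big]_++\sum_{a\in C}\big(\psi(t+z_a-1)+\psi(t+z_a+1)\big)\Big).$$

Away from the activation boundaries, each clause term has $t$-derivative in $\{0,\dots,4\}$, and $\|\nabla_zg\|_1\le6$. If $\sigma$ is a satisfying assignment, then $\partial_tg=5$ near $(0,\sigma)$.

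Consider a no-instance. If $|t|>1/8$, then $\partial_tg\le4$. If $|t|<1/8$, take a clause violated by the sign vector of $z$. Suppose all three of its literal terms have derivative $1$. Then $z_a<-3/4$ for each $a\in C$, so $t+2+\sum_{a\in C}z_a<0$. Every violated clause therefore has derivative at most $3$. In both cases $0\le\partial_tg\le5-\gamma$.

Put $\tau=\gamma/12$ and $\theta(x_0,z)=(0,\tau g(x_0/\tau,z))$. Each neuron has the form $[x_0+\tau(\langle w,z\rangle+b)]_+$ with $\|w\|_1\le3$, and the absolute output weights sum to $15$. Hence $P_\theta\le30$.

On a yes-instance, $2^{-1/s}\boldsymbol L\ge5$. On a no-instance, $2^{-1/s}\boldsymbol L\le5-\gamma+6\tau=5-\gamma/2$. An estimate within $\gamma P_\theta/200$ separates the two. $\square$
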